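# A short convergence proof for an inertial-projection method for split generalized mixed equilibrium and hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Oyewole and Mewomo for their inertial-projection method in real Hilbert spaces. The proof rests on one descent inequality and one weak compactness argument. It needs no case distinction and quotes no lemma on real sequences. The step size conditions printed with the theorem contradict each other, so we weaken the lower bound on the subgradient steps. We also state three hypotheses that the original proof uses tacitly: the two mappings have a common fixed point, the splitting steps stay away from the ends of their range, and the weighted subgradient errors are summable. Examples show that none of the three can be omitted.

*Key words and phrases.* Equilibrium problem, hierarchical fixed point, inertial method, viscosity approximation, strong convergence.

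*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C33.

## 1. Introduction

Throughout, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets in real Hilbert spaces, and $L:H_1\to H_2$ is bounded and linear. We write $Fix(T)$ for the fixed point set of a mapping $T:C\to C$. The mapping is *nonexpansive* if it is $1$-Lipschitz. It is *quasi-nonexpansive* if $Fix(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in Fix(T)$.

The equilibrium problem [3] for $f:C\times C\to\mathbb R$ has the solution set
$$EP(f,C)=\{x\in C: f(x,y)\ge0\text{ for all }y\in C\}.$$
Given $F:Q\times Q\to\mathbb R$, $B:Q\to H_2$ and $\phi:Q\to\mathbb R$, put
$$\Phi(x,y)=F(x,y)+\langle Bx,y-x\rangle+\phi(y)-\phi(x).$$
The generalized mixed equilibrium problem has the solution set $GMEP(F,B,\phi)=EP(\Phi,Q)$. In a *split* problem [4, 8], a point $x$ must solve one problem while $Lx$ solves another. Finally, the hierarchical fixed point problem of Moudafi and Maingé [9] for $S,T:C\to C$ has the solution set
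$$\Omega=\{x\in Fix(S):\langle x-Tx,y-x\rangle\ge0\text{ for all }y\in Fix(S)\}.$$

Santos and Scheimberg [12] studied projected $\epsilon$-subgradient steps for equilibrium problems, and Vuong, Strodiot and Nguyen [13] combined projected subgradient steps with viscosity approximation. Alansari, Kazmi and Ali [1] treated split equilibrium and hierarchical problems together and obtained weak convergence. Oyewole and Mewomo [10] added inertial and viscosity terms and asserted strong convergence [10, Theorem 3.2]. Theirs is the only proof of that theorem known to us. It establishes a long series of limits and argues in two cases, using the sequence lemmas of Xu [14] and Maingé [6]. In related work, the oscillating case is often moved into a further lemma on real sequences, as in [11] and [2, Lemma 3.1].

The statement in [10] needs repair. It requires $0<\acute a<\lambda_n\le\mu_n$ together with $\sum\mu_n^2<\infty$, so it is literally vacuous. We make no use of this contradiction. We replace the lower bound on $\lambda_n$ by the weaker condition (C3) below, and we state the three tacit hypotheses as (A1)–(A3). Section 4 shows that the conclusion can fail without any one of these three, whichever of the two conflicting requirements is deleted. All our other assumptions follow from those of [10].

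The idea of the proof is as follows. Each iteration decreases the squared distance to the prospective limit by a multiple of a residual $D_n$, up to summable errors and a viscosity term of order $\beta_n$. The viscosity term can outweigh the decrease only if $D_n=O(\beta_n)$. Along such indices all weak cluster points are solutions, so the viscosity term is asymptotically harmless.

Several ingredients are borrowed. The one-step estimates are the standard ones, also used in [10]. Passing to weak limits through monotonicity is Minty's device [7], and our last three lines are the usual proof of Xu's lemma. Absorbing the residual into the viscosity term is also an existing idea, which we recall from work on split problems such as [15]. Our contribution is to reduce the whole theorem to this one comparison, and to use the rate $D_n=O(\beta_n)$ to handle the vanishing steps $\lambda_n$.

## 2. Preliminaries

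Weak convergence is denoted by $\rightharpoonup$. The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$. We also use the identity
$$\|\tau x+(1-\tau)y\|^2=\tau\|x\|^2+(1-\tau)\|y\|^2-\tau(1-\tau)\|x-y\|^2.\tag{2.1}$$

The bifunction $f$ is subject to the following conditions.

- **(F1)** For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex.
- **(F2)** If $x\in EP(f,C)$ and $y\in C$, then $f(y,x)\le0$.
- **(F3)** If $x\in EP(f,C)$, $y\in C$ and $f(y,x)=0$, then $y\in EP(f,C)$.
- **(F4)** For each $y\in C$, $f(\cdot,y)$ is weakly sequentially upper semicontinuous.

For $x\in C$ and $\epsilon\ge0$, let
$$\partial_\epsilon f(x,\cdot)(x)=\{g\in H_1:\langle g,y-x\rangle\le f(x,y)+\epsilon\text{ for all }y\in C\}.$$

We take $B$ continuous and monotone, and $\phi$ convex and lower semicontinuous. For all $x,y,z\in Q$ we require:

- **(R1)** $F(x,x)=0$;
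- **(R2)** $F(x,y)+F(y,x)\le0$;
- **(R3)** $\limsup_{\tau\downarrow0}F(x+\tau(z-x),y)\le F(x,y)$;
- **(R4)** $F(x,\cdot)$ is convex and lower semicontinuous.

Then $\Phi$ also satisfies (R1)–(R4). For such a bifunction, each $r>0$ and each $x\in H_2$, there is a unique point $K_rx\in Q$ with
$$r\,\Phi(K_rx,y)\ge\langle x-K_rx,\,y-K_rx\rangle\quad\text{for all }y\in Q;\tag{2.2}$$
see [3] and [5, Lemma 2.12]. This fact is needed to define the algorithm, and it is the only result we import beyond elementary Hilbert space theory. By (2.2), $Fix(K_r)=GMEP(F,B,\phi)$.

**Lemma 2.1.** *Let $U:C\to C$ be quasi-nonexpansive.*

(a) *The set $Fix(U)$ is closed and convex, and*
$$\|x-Ux\|^2\le2\langle x-Ux,x-p\rangle\qquad(x\in C,\ p\in Fix(U)).\tag{2.3}$$

(b) *If $I-U$ is monotone, $z_n\in C$, $z_n\rightharpoonup v$ and $z_n-Uz_n\to0$, then $Uv=v$.*

*Proof.* (a) Expanding $\|Ux-p\|^2\le\|x-p\|^2$ gives (2.3). Conversely, a point $p\in C$ that satisfies (2.3) for all $x\in C$ is fixed, as $x=p$ shows. Since (2.3) is affine in $p$, the set $Fix(U)$ is closed and convex.

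(b) Monotonicity gives, in the limit, $\langle x-Ux,x-v\rangle\ge0$ for all $x\in C$. Take $x=v+\tau(p-v)$ with $p\in Fix(U)$ and $0<\tau<1$. Then $x-p=-\frac{1-\tau}{\tau}(x-v)$, so (2.3) forces $Ux=x$. Let $\tau\downarrow0$ and use (a). ∎

Part (b) needs no continuity of $U$. It applies in particular to every nonexpansive $U$ with a fixed point, because $I-U$ is then monotone.

**Lemma 2.2.** *Suppose that $GMEP(F,B,\phi)\ne\emptyset$.*

(a) *This set is closed and convex, and each of its points $p$ satisfies*
$$\|x-K_rx\|^2\le\langle x-K_rx,x-p\rangle\qquad(x\in H_2,\ r>0).\tag{2.4}$$

(b) *If $\inf r_n>0$, $\xi_n\rightharpoonup\xi$ and $\xi_n-K_{r_n}\xi_n\to0$, then $\xi\in GMEP(F,B,\phi)$.*

*Proof.* Test (2.2) for $K_rx$ at $K_{r'}x'$, and vice versa. Adding and using (R2) for $\Phi$, we get
$$\Big\langle\frac{x-K_rx}{r}-\frac{x'-K_{r'}x'}{r'},\ K_rx-K_{r'}x'\Big\rangle\ge0.$$
The choice $x'=p$ gives (2.4). Hence $K_r$ is quasi-nonexpansive on $H_2$, and Lemma 2.1(a) completes (a). For (b), take $(x,r)=(\xi_n,r_n)$ and $(x',r')=(\xi,1)$. In the limit we obtain $-\|\xi-K_1\xi\|^2\ge0$. ∎

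## 3. Main Result

Let $f,F,B,\phi$ be as in Section 2. Let $S:C\to C$ be nonexpansive, let $T:C\to C$ be quasi-nonexpansive with $I-T$ monotone, and let $h:H_1\to H_1$ be a contraction with constant $c\in[0,1)$. We assume that
$$\Gamma=\{x\in EP(f,C)\cap\Omega: Lx\in GMEP(F,B,\phi)\}\ne\emptyset.$$

**Algorithm 3.1** ([10]). Fix $x_0,x_1\in C$ and parameters $\mu_n>0$ and $\beta_n,\theta_n,\epsilon_n\ge0$. For $n\ge1$, perform the following steps.

**Step 1.** Set $w_n=P_C\big(x_n+\theta_n(x_n-x_{n-1})\big)$.

**Step 2.** Choose $g_n\in\partial_{\epsilon_n}f(w_n,\cdot)(w_n)$ and set
$$\lambda_n=\frac{\mu_n}{\max\{1,\|g_n\|\}},\qquad z_n=P_C(w_n-\lambda_ng_n).$$

**Step 3.** Set
$$\begin{aligned}t_n&=(1-\sigma_n)Tz_n+\sigma_nz_n,&\qquad y_n&=(1-\alpha_n)w_n+\alpha_nSt_n,\\ u_n&=K_{r_n}Ly_n,& v_n&=y_n+\gamma_nL^*(u_n-Ly_n).\end{aligned}$$

**Step 4.** Set $x_{n+1}=\beta_nh(x_n)+(1-\beta_n)v_n$.

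In [10] there is no projection in Step 1, but Step 2 is defined only when $w_n\in C$, and then the projection has no effect. We also omit the stopping test $z_n=w_n$. Thus every infinite run of the original algorithm is a run of Algorithm 3.1.

The control conditions are as follows.

- **(C1)** $\alpha_n,\sigma_n\in[a,b]\subset(0,1)$ and $\inf r_n>0$.
- **(C2)** $\beta_n\to0$, $\sum\beta_n=\infty$, $\sum\mu_n^2<\infty$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.
- **(C3)** Either $\beta_n/\lambda_n\to0$ or $f\equiv0$.

The hypotheses left tacit in [10] are the following.

- **(A1)** $Fix(S)\cap Fix(T)\ne\emptyset$.
- **(A2)** All $\gamma_n$ lie in a compact subinterval of $(0,2/\|L\|^2)$.
- **(A3)** $\sum\lambda_n\epsilon_n<\infty$.

All six conditions are in force in Lemmas 3.1–3.3. After discarding finitely many terms, we may suppose that $\beta_n\le1/2$.

**Lemma 3.1.** *We have $\Omega=Fix(S)\cap Fix(T)$, and $\Gamma$ is closed and convex.*

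*Proof.* Common fixed points clearly lie in $\Omega$. If $p$ is one of them and $x\in\Omega$, then $\langle x-Tx,x-p\rangle\le0$, so $Tx=x$ by (2.3).

By Lemmas 2.1(a) and 2.2(a), it remains to consider $EP(f,C)$, which is closed by (F4). Let $x$ be a convex combination of its points. By (F1) and (F2), $f(\cdot,x)\le0$ on $C$. For $y\in C$ and $y_\tau=x+\tau(y-x)$ with $0<\tau<1$, convexity therefore gives $0=f(y_\tau,y_\tau)\le\tau f(y_\tau,y)$. Letting $\tau\downarrow0$ and using (F4), we get $f(x,y)\ge0$. ∎

The contraction $P_\Gamma h$ thus has a unique fixed point $u$, and
$$\langle h(u)-u,v-u\rangle\le0\quad\text{for all }v\in\Gamma.\tag{3.1}$$
Define the residual and the error by
$$\begin{aligned}D_n&=\lambda_n|f(w_n,u)|+\|z_n-Tz_n\|^2+\|w_n-St_n\|^2+\|u_n-Ly_n\|^2,\\ \delta_n&=\theta_n\|x_n-x_{n-1}\|+2\lambda_n\epsilon_n+\mu_n^2.\end{aligned}$$
By (C2) and (A3), $\sum\delta_n<\infty$.

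**Lemma 3.2.** *There is $\kappa>0$ such that, for all $n$,*
$$\|v_n-u\|^2+\kappa D_n\le(\|x_n-u\|+\delta_n)^2+\delta_n.\tag{3.2}$$
*Moreover, $\{x_n\}$ and $\{v_n\}$ are bounded.*

*Proof.* We have $Su=Tu=u$, $f(w_n,u)\le0$ and $\lambda_n\|g_n\|\le\mu_n$. Hence
$$\begin{aligned}
\|w_n-u\|&\le\|x_n-u\|+\delta_n,\\
\|z_n-u\|^2&\le\|w_n-u\|^2-2\lambda_n|f(w_n,u)|+\delta_n,\\
\|t_n-u\|^2&\le\|z_n-u\|^2-\sigma_n(1-\sigma_n)\|z_n-Tz_n\|^2,\\
\|y_n-u\|^2&\le(1-\alpha_n)\|w_n-u\|^2+\alpha_n\|t_n-u\|^2-\alpha_n(1-\alpha_n)\|w_n-St_n\|^2,\\
\|v_n-u\|^2&\le\|y_n-u\|^2-\gamma_n(2-\gamma_n\|L\|^2)\|u_n-Ly_n\|^2.
\end{aligned}$$
The second line follows by expanding $\|w_n-u-\lambda_ng_n\|^2$ and using $\langle g_n,u-w_n\rangle\le f(w_n,u)+\epsilon_n$. The third and fourth follow from (2.1). The fifth follows by expanding the square and using (2.4) with $x=Ly_n$ and $p=Lu$. Substituting these inequalities into one another gives (3.2), since (C1) and (A2) keep the coefficients of all four terms of $D_n$ away from zero.

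Now put
$$R_n=\max\Big\{\|x_n-u\|,\ 1+\frac{\|h(u)-u\|}{1-c}\Big\}.$$
Then $\|h(x_n)-u\|\le cR_n+\|h(u)-u\|\le R_n$. Since $R_n\ge1$, (3.2) gives $\|v_n-u\|\le R_n+2\delta_n$. Step 4 yields $R_{n+1}\le R_n+2\delta_n$, and boundedness follows. ∎

**Lemma 3.3.** *If $D_n=O(\beta_n)$ and $x_{n+1}\rightharpoonup v$ along an infinite set of indices, then $v\in\Gamma$.*

*Proof.* All limits are taken along this set. We have $D_n\to0$ and $\|z_n-w_n\|\le\mu_n\to0$. The differences
$$\begin{aligned}t_n-z_n&=(1-\sigma_n)(Tz_n-z_n),&\qquad y_n-w_n&=\alpha_n(St_n-w_n),\\ v_n-y_n&=\gamma_nL^*(u_n-Ly_n),& x_{n+1}-v_n&=\beta_n(h(x_n)-v_n)\end{aligned}$$
therefore tend to zero. So $w_n,z_n,t_n,y_n\rightharpoonup v$, and $v\in C$.

Since $z_n-Tz_n\to0$ and $t_n-St_n=(t_n-w_n)+(w_n-St_n)\to0$, Lemma 2.1(b) gives $Tv=Sv=v$. Lemma 2.2(b) with $\xi_n=Ly_n$ gives $Lv\in GMEP(F,B,\phi)$.

Finally, $|f(w_n,u)|\le D_n/\lambda_n=O(\beta_n/\lambda_n)$, so $f(w_n,u)\to0$ by (C3). Thus $f(v,u)\ge0$ by (F4), $f(v,u)=0$ by (F2), and $v\in EP(f,C)$ by (F3). ∎

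**Theorem 3.4.** *In the setting of this section, assume* (C1)–(C3) *and* (A1)–(A3). *Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $u=P_\Gamma h(u)$.*

*Proof.* Write $s_n=\|x_n-u\|^2$, $d=h(u)-u$ and $\rho=1-c^2$. By Lemma 3.2, there is a constant $M$ with $\|v_n-u\|^2\le s_n+M\delta_n-\kappa D_n$ for all $n$. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, then (2.1) and $\beta_n\le1/2$, we obtain
$$\begin{aligned}
s_{n+1}&\le\|\beta_n(h(x_n)-h(u))+(1-\beta_n)(v_n-u)\|^2+2\beta_n\langle d,x_{n+1}-u\rangle\\
&\le(1-\rho\beta_n)s_n+M\delta_n+\Big[2\beta_n\langle d,x_{n+1}-u\rangle-\frac\kappa2D_n\Big].
\end{aligned}\tag{3.3}$$

Fix $\varepsilon>0$. We claim that the bracket is at most $\varepsilon\rho\beta_n$ for all large $n$. If not, then for infinitely many $n$,
$$2\beta_n\langle d,x_{n+1}-u\rangle>\varepsilon\rho\beta_n+\frac\kappa2D_n.$$
Along these indices $\langle d,x_{n+1}-u\rangle>\varepsilon\rho/2$, and $D_n=O(\beta_n)$ because $\{x_n\}$ is bounded. Pass to a subsequence with $x_{n+1}\rightharpoonup v$. Then $\langle d,v-u\rangle>0$, while $v\in\Gamma$ by Lemma 3.3. This contradicts (3.1) and proves the claim.

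Consequently, for every sufficiently large $N$ and all $n\ge N$, (3.3) gives $s_{n+1}-\varepsilon\le(1-\rho\beta_n)(s_n-\varepsilon)+M\delta_n$. By iteration,
$$s_{n+1}\le\varepsilon+s_N\prod_{k=N}^n(1-\rho\beta_k)+M\sum_{k=N}^\infty\delta_k.$$
The product tends to zero because $\sum\beta_k=\infty$. Letting $n\to\infty$, then $N\to\infty$, then $\varepsilon\downarrow0$, we conclude that $s_n\to0$. ∎

We now return to the hypotheses exactly as printed in [10].

**Corollary 3.5.** *Assume the hypotheses of* [10, Theorem 3.2], *with the lower bound on $\lambda_n$ deleted, and assume* (A1)–(A3). *Then $x_n\to u=P_\Gamma h(u)$ strongly.*

*Proof.* The conditions of Section 2, (C1) and (C2) follow directly from those of [10], where the convexity of $f(x,\cdot)$ is part of Definition 2.3. Condition (F3) is printed there with $f(y,x)\le0$ in place of $f(y,x)=0$. In that form, together with (F2) and $\Gamma\ne\emptyset$, it forces $EP(f,C)=C$. Then $f\ge0$, and $f\le0$ by (F2). So (C3) holds and Theorem 3.4 applies. ∎

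Taking $B=0$ and $\phi=0$ gives the corresponding form of [10, Corollary 3.4].

**Remark 3.6.** (a) The proof in [10] uses (A1) in its inequality (3.8), which needs $Tu=u$. It uses (A2) to deduce its (3.24). In its Lemma 3.1 it needs $\sum_n\sqrt{\mu_n\epsilon_n+\mu_n^2}<\infty$, which is stronger than (A3).

(b) Our form of (F3) admits nonzero bifunctions. For these, the condition $\beta_n/\lambda_n\to0$ is a weakening of the printed lower bound on $\lambda_n$.

(c) We have not used the conditions $\sup\theta_n<1$, $\theta_n/\beta_n\to0$ and $\epsilon_n\to0$ of [10]. Nor have we used the continuity of $T$, which the proof there invokes.

## 4. Examples

The first example shows that our conditions are consistent.

**Example 4.1.** Let $f(x,y)=\psi(y)-\psi(x)$, where $\psi:H_1\to\mathbb R$ is convex and Lipschitz. Then (F1)–(F4) hold, and any choice of $g_n\in\partial\psi(w_n)$ is bounded. Take
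$$\beta_n=(n+1)^{-1},\qquad \mu_n=\epsilon_n=(n+1)^{-2/3},\qquad \theta_n\|x_n-x_{n-1}\|\le n^{-2},$$
with admissible constant values of $\alpha_n,\sigma_n,r_n,\gamma_n$. Then (C1)–(C3), (A2) and (A3) hold.

In the remaining examples, $H_1=H_2=\mathbb R$, $L=I$, and $F,B,\phi$ vanish, so that $K_r=P_Q$. We take $\theta_n=0$, $\alpha_n=\sigma_n=1/2$, $r_n=1$, $\beta_n=1/(n+1)$ and, unless stated otherwise, $\gamma_n=1$. In each case $w_n=x_n\in C$ and $z_n\ne w_n$ for all $n$, so the original algorithm produces the same infinite sequence.

**Example 4.2** (none of (A1)–(A3) can be omitted). Let $C=[-1,1]$, $f\equiv0$ and $0<\epsilon_n\le1$. The choice $g_n=-\epsilon_n/2$ is admissible and gives
$$\lambda_n=\mu_n,\qquad z_n=\min\{1,\ x_n+\mu_n\epsilon_n/2\}.$$
Take either $\mu_n=(n+1)^{-2/3}$ or $\mu_n=1/2$. In each case below, the first choice satisfies all printed hypotheses of [10] except the lower bound on $\lambda_n$. The second satisfies all of them except $\sum\mu_n^2<\infty$. Exactly one of (A1)–(A3) fails in each case.

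(a) *Failure of* (A1). Let $Q=\mathbb R$, $Sx=x/2$, $T\equiv1$, $h\equiv0$, $\epsilon_n=\beta_n^2$ and $x_1=0$. Then $\Gamma=\{0\}$. If $x_n\in[0,1)$, then $v_n=x_n/2+t_n/4\in[1/8,3/4]$. Hence $x_n\in[1/16,3/4]$ for all $n\ge2$.

(b) *Failure of* (A2). Let $Q=\{0\}$, $S=T=I$, $h\equiv1/2$, $\gamma_n=\beta_n$, $\epsilon_n=\beta_n^2$ and $x_1=1/2$. Again $\Gamma=\{0\}$. Here $x_{n+1}=\beta_n/2+(1-\beta_n)^2y_n$ with $x_n\le y_n\le1$. By induction, $x_n\in[1/4,1)$ for all $n$.

(c) *Failure of* (A3). Let $Q=\mathbb R$, $S=T=I$, $h\equiv0$, $\epsilon_n=\beta_n/\mu_n$ and $x_1=0$. Then $\Gamma=C$ and $u=0$. By induction, $x_n\in[0,1/4]$ and
$$(n+1)x_{n+1}=nx_n+\frac{n}{4(n+1)}.$$
So $x_n\to1/4\ne u$.

**Example 4.3** (the step size conditions). Let $C=Q=\mathbb R$, $S=T=I$, $f(x,y)=|y|-|x|$ and $\epsilon_n=0$. Take $g_n=1$ if $x_n\ge0$ and $g_n=-1$ otherwise. Then $\Gamma=\{0\}$ and
$$x_{n+1}=\beta_nh(x_n)+(1-\beta_n)(x_n-\mu_ng_n/2).$$
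If $h\equiv1$, $\mu_n=\beta_n$ and $x_1=1/2$, then only (C3) fails, and $x_n\ge1/2$ for all $n$. If $h\equiv0$ and $\mu_n=1/2$, then only $\sum\mu_n^2<\infty$ fails, and $|x_{n+1}-(1-\beta_n)x_n|\to1/4$, so $x_n\not\to0$. Neither condition can therefore be deleted from Theorem 3.4.
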